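\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\reach}{\texttt{ProbeReach}}
\newcommand{\control}{\texttt{ProbeControl}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\LARGE\bf On-the-Fly Optimal Control of Unknown Systems Analytic in a Tube: The Exact Minimax Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely a controller can approach the finite-horizon optimal cost of an unknown control-affine system when it has one trial, no prior data, bounded inputs, and state measurements with errors at most $\eta$. Suppose that the cost is Lipschitz and that the vector fields are known only to be holomorphic and bounded by one in the complex tube of radius one around $\R^n$. For every fixed horizon $T$, number of inputs, and state dimension $n\ge2$, we prove that the minimax suboptimality is
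\[
\exp\Big(-(1+o(1))\sqrt{\ln\coth(\pi T/4)\,\ln(1/\eta)}\Big)
\]
as $\eta\to0$. We assume neither controllability nor a parametric model. The main tool is a resummation of the Chen--Fliess series that converges, for this class, on every horizon and at the optimal geometric rate. We also treat side information given by bounds $M_k$ on the $k$th derivatives of the vector fields, with $M_k/k!$ log-convex. For $T\ge1$, we prove upper and lower bounds that are independent of $n\ge2$ and are governed by one explicit sum of the ratios $M_{k-1}/M_k$. The results concern information and do not account for computation time.
\end{abstract}

\section{Introduction}

Suppose that a vehicle is damaged at the start of a maneuver and that its model becomes useless. It has one attempt, and every instant spent on experiments is taken from the maneuver itself. This paper asks how close the vehicle can come to the performance of a controller that knows the new dynamics.

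Djeumou, Vinod, Goubault, Putot, and Topcu~\cite{source} turn one noisy trajectory and Lipschitz side information into over-approximations of the reachable set and into a controller. Their guarantee compares that controller with the \emph{one-step} optimum, in terms of the width of the over-approximation. It leaves open which side information makes the \emph{full-horizon} optimum approachable, and how closely. The difficulty is that the best first move may depend on the dynamics at distant, unvisited states, and a wrong first move may be irreversible.

We answer this question for side information on regularity. Let the vector fields be holomorphic and bounded by one in the unit tube around $\R^n$, and set
\begin{equation}\label{eq:gamma}
\gamma=\ln\coth(\pi T/4),\qquad \Lambda=\ln(1/\eta),
\end{equation}
where $T$ is the horizon and $\eta$ bounds the measurement error. For Lipschitz costs, fixed $T$, and fixed dimensions with $n\ge2$, the minimax suboptimality is $\exp(-(1+o(1))\sqrt{\gamma\Lambda})$. It tends to zero, but more slowly than every power of $\eta$.

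Two algorithms give the upper bound. \reach{} applies a very short switching input and then predicts the response to every input over the whole horizon. \control{} optimizes the predicted cost. The lower bound holds for adaptive and randomized controllers, already with two states, one input, and a linear terminal cost.

\noindent\textbf{Contributions.} The main result is the exact exponent above (Theorem~\ref{thm:main}). For the same class, we prove a globally convergent form of the Chen--Fliess series (Theorem~\ref{thm:resum}) and find the exponent of the best prediction error after a short experiment (Theorem~\ref{thm:reach}). Theorem~\ref{thm:general} treats log-convex derivative bounds that need to hold only at reachable states. It loses constant factors but is uniform in the state dimension. In particular, it shows that Lipschitz side information leaves a suboptimality that does not vanish with the noise. Throughout, there is no process noise, and the planning step is a generally nonconvex problem whose running time we do not bound.

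\noindent\textbf{Related work.} Myopic control~\cite{ornik} optimizes an instantaneous objective. Multi-step methods based on Lipschitz bounds~\cite{onetrial,khattabi} give guarantees that depend on the uncertainty left by the data. Episodic regret bounds~\cite{kakade} use resets, and the agnostic control theory of~\cite{carruth} solves single-trial problems for scalar linear dynamics. We are not aware of a published minimax rate for single-trial optimal control of nonparametric analytic systems.

Sussmann~\cite{sussmann} proved that analytic systems admit universal distinguishing inputs, a qualitative statement about exact data. One-shot identifiability~\cite{boulle} and finite-sample identification~\cite{musavi} have been studied for analytic models with a known finite dictionary. The work~\cite{scampicchio} fits truncated Chen--Fliess series by least squares, as we do, using noise-free trajectories from a common initial state. Such series converge, in general, only for short times~\cite{fliess,gray}.

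Several of our tools are classical. Poincar\'e~\cite{poincare} mapped a strip of complex times to a disk to expand solutions of autonomous equations globally. The same geometry governs analytic continuation along a strip~\cite{trefethen}. A controlled trajectory is not analytic in time, so these arguments do not apply to it directly. Our new step removes this obstacle using Rogosinski's typically real functions~\cite{rogosinski}. The design of the probe uses the determinant-doubling argument of linear bandits~\cite{abbasi} and a dimension count in the spirit of~\cite{kirillov}. Theorem~\ref{thm:general} adapts Bang's inequality~\cite{bang,nsv} and the convolution construction of Denjoy--Carleman theory~\cite[Sec.~1.3]{hormander}. We prove the versions that we need.

\section{Preliminaries}

We write $\|\cdot\|$ for the maximum norm on $\R^n$ or $\mathbb C^n$ and for the induced norms of multilinear maps, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $1$-norm and the $2$-norm, and $[z^j]$ for the $j$th Taylor coefficient at $z=0$. We set $q=m+1$ and $\mathcal U=[-1,1]^m$. The set of measurable signals $[0,T]\to\mathcal U$ is $\mathbb U$.

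\subsection{Chen--Fliess Expansions}

Consider a smooth control-affine system
\begin{equation}\label{eq:sys}
\dot x=F_u(x):=f(x)+G(x)u,\qquad x(0)=x_0\in\R^n,
\end{equation}
with trajectories $x(t;u)$ for $u\in\mathbb U$. Vector fields act on functions by differentiation. For a smooth function $Y$, times $t\le t'$, and $j\ge1$, repeated integration gives
\begin{align}
Y(x(t'))={}&\sum_{l<j}\int_{\Delta_l}(F_{u(t_1)}\cdots F_{u(t_l)}Y)(x(t))\nonumber\\
&+\int_{\Delta_j}(F_{u(t_1)}\cdots F_{u(t_j)}Y)(x(t_1)),\label{eq:taylor}
\end{align}
where $\Delta_l=\{t<t_1<\dots<t_l<t'\}$ has volume $(t'-t)^l/l!$.

Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, let $e_0=0$, and put $X_a=F_{e_a}$. Then $F_u=\sum_{a=0}^m v_aX_a$, where
\[
v=v(u)=\Big(1-\sum\nolimits_{a=1}^m u_a,\,u_1,\dots,u_m\Big),\quad \|v\|_1\le2q .
\]
For a word $w=w_1\cdots w_j$ over $\{0,\dots,m\}$, define
\begin{align*}
c_w&=(X_{w_1}\cdots X_{w_j}\id)(x_0),\\
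S_w(t,v)&=\int_{0<t_1<\dots<t_j<t}v_{w_1}(t_1)\cdots v_{w_j}(t_j),
\end{align*}
with $c_\emptyset=x_0$ and $S_\emptyset=1$. For $Y=\id$ and $t=0$, the sum in~\eqref{eq:taylor} is the truncated Chen--Fliess series $\sum_{|w|<j}c_wS_w(t',v)$.

\subsection{Switching Inputs}

Let $\mathcal A_p$ be the real algebra with orthonormal basis the words of length at most $p$. Multiplication is concatenation, and longer words are set to zero. Its dimension is at most $q^{p+1}$, and $\|\cdot\|_1$ is submultiplicative on it. For a word $b=b_1\cdots b_l$, put $E_b=\exp(b_1)\cdots\exp(b_l)\in\mathcal A_p$.

A word $a_1\cdots a_\ell$ and a step $\tau$ define the \emph{probe} that applies $u=e_{a_i}$ on $[(i-1)\tau,i\tau)$. With $s_i=E_{a_1\cdots a_i}$ and $s_0=1$, this input satisfies
\begin{equation}\label{eq:sig}
S_w(i\tau,v)=\tau^{|w|}(s_i)_w,\qquad |w|\le p .
\end{equation}

\section{Problem Statement}

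The functions $f$ and $G$ in~\eqref{eq:sys} are unknown. We consider two forms of side information.

\begin{assumption}[\textsc{Analyticity in a tube}]\label{as:tube}
The functions $f$ and $G$ are real on $\R^n$ and holomorphic on $\{x\in\mathbb C^n:\|\im x\|<1\}$. On this tube, $\|F_u\|\le1$ for all $u\in\mathcal U$.
\end{assumption}

\begin{assumption}[\textsc{Derivative bounds}]\label{as:dc}
We are given $1=\rho_1\le\rho_2\le\cdots$, and we set $\mu_k=k\rho_k$, $M_k=\mu_1\cdots\mu_k$, and $M_0=1$. The functions $f$ and $G$ are smooth, all trajectories exist on $[0,T]$, and $\|D^kF_u(x)\|\le M_k$ for all $k\ge0$, all $u\in\mathcal U$, and all $x$ reachable within time $T$.
\end{assumption}

Assumption~\ref{as:tube} implies Assumption~\ref{as:dc} with $\rho_k=e$ for $k\ge2$, because Cauchy's estimate gives $\|D^kF_u\|\le k^k\le k!\,e^{k-1}$ on $\R^n$ for $k\ge1$. The normalizations only fix units. A tube of radius $h$ with speed bound $V$ reduces to Assumption~\ref{as:tube} with $T$ replaced by $VT/h$.

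The controller knows the side information, $T$, and $\eta$. During one run, it takes finitely many readings at times of its choice. A reading at time $t$ returns $\tilde x$ with $\|\tilde x-x(t)\|\le\eta$, and the errors are otherwise arbitrary. The inputs and reading times may depend on past readings and on a random seed. Our lower bounds remain valid if each reading also returns $f(x(t))$ within $\eta$ and $G(x(t))$ exactly. They therefore cover the derivative measurements of~\cite{source}.

\begin{problem}[\textsc{Reachability from a short experiment}]\label{pb:reach}
Find the infimum $\mathsf E(\varepsilon,\eta)$ of all $\delta$ for which some experiment on $[0,\varepsilon]$ yields a predictor $\hat x$ satisfying
\begin{equation}\label{eq:pred}
\|\hat x(t;u)-x(t;u)\|\le\delta\quad\text{for all }t\le T,\ u\in\mathbb U,
\end{equation}
for every admissible system and all admissible errors.
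\end{problem}

Given~\eqref{eq:pred} and any $\mathbb V\subseteq\mathbb U$, the set $\{\hat x(t;u):u\in\mathbb V\}+[-\delta,\delta]^n$ contains the states reachable at time $t$ under $\mathbb V$ and exceeds them by at most $2\delta$ in Hausdorff distance.

\begin{assumption}[\textsc{Lipschitz cost}]\label{as:cost}
The cost $J$ is known, is defined for continuous paths $x$ and inputs $u\in\mathbb U$, and satisfies
\[
|J(x,u)-J(x',u')|\le\sup_{t\le T}\|x(t)-x'(t)\|+\int_0^T\|u-u'\|\,dt .
\]
\end{assumption}

\begin{problem}[\textsc{Single-trial optimal control}]\label{pb:control}
Let $J^\star=\inf_{u\in\mathbb U}J(x(\cdot;u),u)$ be the optimal cost with known dynamics. Find
\[
\mathsf R(\eta)=\sup_J\ \inf_{\text{controllers}}\ \sup_{\text{systems, errors}}\mathbb E\,[J(x,u)-J^\star],
\]
where $J$ satisfies Assumption~\ref{as:cost} and $n$, $m$, and $T$ are fixed.
\end{problem}

\begin{example}[\textsc{Unicycle}]
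The unicycle of~\cite{source}, with speed at most $3$ and turning rate at most $\pi$, is bounded by $\max\{3\cosh h,\pi\}$ on the tube of radius $h$. It satisfies Assumption~\ref{as:tube} after scaling. Models with linear terms in the state are unbounded on tubes. However, every real-analytic system whose trajectories on $[0,T]$ remain in one compact set satisfies Assumption~\ref{as:dc} with $\rho_k\equiv1$ after scaling.
\end{example}

\section{Over-Approximations of the Reachable Set from a Short Probe}

We address Problem~\ref{pb:reach} in two steps. We first express entire trajectories through the coefficients $c_w$, and then estimate these coefficients without resetting the state. The proofs are in the appendix.

\subsection{A Globally Convergent Expansion}

The function $\varphi(s)=\tanh(\pi s/4)$ maps the strip $|\im s|<1$ conformally onto the unit disk, and $\varphi(T)=e^{-\gamma}$. For $s\ge0$ and $|z|\varphi(s)<1$, define a complex clock and its speed by
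\[
\zeta(s,z)=\varphi^{-1}(z\varphi(s)),\quad
\lambda(s,z)=\partial_s\zeta=\frac{z(1-\varphi(s)^2)}{1-z^2\varphi(s)^2}.
\]
The following weights do not depend on the system:
\[
W^k_w(t,u)=\sum_{j<k}[z^j]\,S_w\big(t,\lambda(\cdot,z)\,v(u)\big).
\]

\begin{theorem}[\textsc{Global resummation}]\label{thm:resum}
Under Assumption~\ref{as:tube}, for all $u\in\mathbb U$, $t\le T$, and $k\ge1$,
\begin{equation}\label{eq:resum}
\Big\|x(t;u)-\sum_{|w|<k}c_wW_w^k(t,u)\Big\|\le\frac4\pi\,\frac{\varphi(t)^k}{1-\varphi(t)}.
\end{equation}
Moreover, $\sum_{|w|<k}|W^k_w(t,u)|\le ke^{2qt}$.
\end{theorem}

Intuitively, we run the system at the complex speed $\lambda(s,z)$ and expand the result in $z$. Gr\"onwall's inequality would allow the imaginary part of the state to grow exponentially and leave the tube. For this particular clock, we show that it never exceeds the imaginary part of the clock, whatever the input.

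\begin{remark}[\textsc{Optimal rate}]
For odd $k\ge3$, the two systems~\eqref{eq:pair} in the appendix share all $c_w$ with $|w|\le k$, while their responses to one input differ by at least $T\varphi(T)^k/(4k)$. No predictor based on these coefficients can therefore improve the geometric rate in~\eqref{eq:resum}.
\end{remark}

\subsection{Estimating the Coefficients}

There are exponentially many words of length at most $p$. For fixed $n$, however, the possible coefficient vectors span a much smaller space. This is why excitation does not affect the leading exponent.

\begin{lemma}[\textsc{Dimension}]\label{lem:dim}
For $p\ge2$, there is a subspace $\mathcal V_p\subseteq\mathcal A_p$, depending only on $n$, $m$, and $p$, that contains $\sum_{|w|\le p}\tau^{|w|}(c_w)_\iota\,w$ for every smooth system, every $\tau>0$, and every coordinate $\iota$. Its dimension $d$ satisfies
\[
1\le d\le\min\big\{q^{p+1},\ \exp(C_{n,m}\,p^{n/(n+1)}\ln p)\big\}.
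\]
\end{lemma}

\begin{lemma}[\textsc{Persistent excitation}]\label{lem:pe}
Let $\ell=256\,q\,p^4d^2$ and $L=8q\ell$. A greedy procedure that does not use the system constructs a word $a_1\cdots a_\ell$ such that
\[
\sum_{i=0}^{\ell}\langle c,s_i\rangle^2\ge\tfrac12L^{-2p}\|c\|_2^2\quad\text{for all }c\in\mathcal V_p .
\]
\end{lemma}

\begin{algorithm}[t]
\caption{\reach{}: Prediction from one probe.}\label{alg}
\begin{algorithmic}[1]
\Require Duration $\varepsilon\le T$, orders $p\ge2$ and $1\le k\le p+1$.
\State Apply the probe of Lemma~\ref{lem:pe} with $\tau=\varepsilon/\ell$
\State Record readings $\tilde x_i$ at the times $i\tau$, $0\le i\le\ell$
\For{each coordinate $\iota$}
\State Find $c\in\mathcal V_p$ minimizing $\sum_i((\tilde x_i)_\iota-\langle c,s_i\rangle)^2$
\State Set $(\hat c_w)_\iota=\tau^{-|w|}\langle c,w\rangle$ for $|w|\le p$
\EndFor
\State \Return $\hat x(t;u)=\sum_{|w|<k}\hat c_wW_w^k(t,u)$
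\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textsc{Estimation error}]\label{lem:est}
Under Assumption~\ref{as:dc}, if $\eta\le\varepsilon^{p+1}$, then the estimates in Algorithm~\ref{alg} satisfy, for $|w|\le p$,
\[
\|\hat c_w-c_w\|\le(2\rho_{p+1}L^2)^{p+1}\,\varepsilon^{p+1-|w|}.
\]
\end{lemma}

\subsection{The Optimal Width of the Over-Approximation}

\begin{theorem}[\textsc{Reachability exponent}]\label{thm:reach}
Fix $n\ge2$, $m\ge1$, $T>0$, and $\alpha>0$, and let $\varepsilon=e^{-\alpha\sqrt\Lambda}$. For the class of Assumption~\ref{as:tube}, as $\eta\to0$,
\[
\ln\frac1{\mathsf E(\varepsilon,\eta)}=\frac{\gamma}{\alpha}\sqrt\Lambda+O\big(\Lambda^{\frac{n}{2n+2}}\ln\Lambda\big).
\]
\reach{} attains this accuracy with $e^{o(\sqrt\Lambda)}$ readings.
\end{theorem}

In this regime, the best error $\delta$ and the duration $\varepsilon$ thus obey $\ln(1/\delta)\ln(1/\varepsilon)\sim\gamma\ln(1/\eta)$.

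\section{Control Synthesis for Unknown Dynamics}

\subsection{The Exact Exponent}

\control{} first runs a probe of duration $\varepsilon$ and obtains a predictor, continuous in $t$, that satisfies~\eqref{eq:pred}. Among the signals that begin with the probe, it selects one that minimizes $J(\hat x(\cdot;u),u)$ to within $\delta$. It applies this signal until time $T$.

\begin{lemma}[\textsc{From prediction to control}]\label{lem:ctrl}
Under Assumptions~\ref{as:dc} and~\ref{as:cost}, the suboptimality of \control{} is at most $3\delta+2\varepsilon(1+e^T)$.
\end{lemma}

The choice $\alpha=\sqrt\gamma$ in Theorem~\ref{thm:reach} balances the two terms. Our main result shows that no controller does better to leading order in the exponent.

\begin{theorem}[\textsc{Minimax suboptimality}]\label{thm:main}
Fix $n\ge2$, $m\ge1$, and $T>0$, and let $\gamma$ and $\Lambda$ be as in~\eqref{eq:gamma}. For the class of Assumption~\ref{as:tube}, there are $c,C>0$ such that, for all sufficiently small $\eta>0$,
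\[
\frac{c}{\sqrt\Lambda}\,e^{-\sqrt{\gamma\Lambda}}\le\mathsf R(\eta)\le\exp\Big(-\sqrt{\gamma\Lambda}+C\Lambda^{\frac n{2n+2}}\ln\Lambda\Big).
\]
In particular,
\[
\lim_{\eta\to0}\frac{\ln(1/\mathsf R(\eta))}{\sqrt{\ln(1/\eta)}}=\sqrt{\ln\coth(\pi T/4)} .
\]
\control{} attains the upper bound. The lower bound holds for $J=-x_2(T)$, even if the system is known to be one of two candidates with the same constant $G$.
\end{theorem}

The limit depends on neither dimension. In the lower bound, the controller must choose between two almost equally good directions. By the time the data reveal the better one, turning back costs about as much as continuing.

\subsection{General Side Information on Regularity}

For the class of Assumption~\ref{as:dc} and an integer $N\ge1$, define
\[
\mathcal T(N,\eta)=\sum_{N<j\le\sqrt{\ln(1/\eta)}}\frac{M_{j-1}}{M_j}.
\]
Up to the constants below, this is the longest horizon on which one trial can achieve suboptimality $e^{-N}$.

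\begin{theorem}[\textsc{Horizon, accuracy, and noise}]\label{thm:general}
Let $n\ge2$, $m\ge1$, $T\ge1$, $N\ge1$, and $0<\eta\le1/e$. For the class of Assumption~\ref{as:dc}:
\begin{enumerate}
\item[(a)] If $\mathcal T(N,\eta)\ge6T+7+\ln\ln q$, then $\mathsf R(\eta)\le4e^{-N}$.
\item[(b)] If $\mathcal T(N,\eta)\le T/64$, then $\mathsf R(\eta)\ge e^{-46(N+1)}$.
\end{enumerate}
\end{theorem}

For (a), we replace the last line of Algorithm~\ref{alg} by a Taylor method whose order decreases along the trajectory.

\begin{corollary}\label{cor}
Fix $n\ge2$, $m\ge1$, and $T\ge1$. For the class of Assumption~\ref{as:dc}, $\mathsf R(\eta)\to0$ as $\eta\to0$ if and only if $\sum_jM_{j-1}/M_j=\infty$. If $(\rho_j)$ is bounded, then $\mathsf R(\eta)=\exp(-\Theta(\sqrt\Lambda))$.
\end{corollary}

\begin{proof}
If the series diverges, (a) applies to each $N$ for small $\eta$. If it converges, (b) applies to one $N$ for all $\eta\le1/e$. Let $K=\lfloor\sqrt\Lambda\rfloor$. If $\rho_j\le\bar\rho$, then $\mathcal T(N,\eta)\ge\bar\rho^{-1}\ln\frac{K+1}{N+1}$, so (a) applies with $N$ proportional to $K$. Part (b) always applies with $N=K$.
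\end{proof}

\begin{remark}[\textsc{Limits of Lipschitz side information}]
Divergence of the series is the Denjoy--Carleman condition for quasi-analyticity. It fails for $\rho_k=k$, so even bounds $(k!)^2$ on all derivatives leave a nonvanishing suboptimality. The two systems used for (b) are $1$-Lipschitz and monotone on a half-space containing all trajectories. They share a constant $G$, and their drifts depend on one coordinate. Such additional side information does not remove the obstruction.
\end{remark}

\section{Conclusion}

For control-affine systems that are bounded and holomorphic in a tube, we found the exact exponent of single-trial optimal control under bounded measurement errors. A short probe followed by one planning step attains it. For log-convex derivative bounds, one sum governs the achievable horizon up to constants. Since $\gamma\sim2e^{-\pi T/2}$ for large $T$, long horizons demand extremely precise sensors in the worst case. Efficient planning and the size of the lower-order term in Theorem~\ref{thm:main} remain open.

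\begin{thebibliography}{99}
\bibitem{source} F. Djeumou, A. P. Vinod, E. Goubault, S. Putot, and U. Topcu, ``On-the-fly control of unknown systems: From side information to performance guarantees through reachability,'' arXiv:2011.05524.
\bibitem{ornik} M. Ornik, S. Carr, A. Israel, and U. Topcu, ``Control-oriented learning on the fly,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{onetrial} F. Djeumou and U. Topcu, ``Learning to reach, swim, walk and fly in one trial: Data-driven control with scarce data and side information,'' in \emph{Proc. L4DC}, 2022.
\bibitem{khattabi} O. Khattabi, M. Tacchi-B\'enard, and S. Olaru, ``Convex computation of cost bounds for data-driven nonlinear optimal control,'' arXiv:2611.32747.
\bibitem{kakade} S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, ``Information theoretic regret bounds for online nonlinear control,'' in \emph{Proc. NeurIPS}, 2020.
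\bibitem{carruth} J. Carruth, M. F. Eggl, C. Fefferman, and C. W. Rowley, ``Optimal agnostic control of unknown linear dynamics in a bounded parameter range,'' arXiv preprint, 2023.
\bibitem{sussmann} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol. 12, 1979.
\bibitem{boulle} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend, ``A zero-one law for one-shot system identification,'' arXiv:2607.15832.
\bibitem{musavi} N. Musavi, Z. Guo, G. Dullerud, and Y. Li, ``Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees,'' arXiv:2411.00656.
\bibitem{scampicchio} A. Scampicchio and M. N. Zeilinger, ``On the role of the signature transform in nonlinear systems and data-driven control,'' arXiv:2409.05685.
\bibitem{fliess} M. Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol. 109, 1981.
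\bibitem{gray} W. S. Gray and Y. Wang, ``Fliess operators on $L_p$ spaces: Convergence and continuity,'' \emph{Systems Control Lett.}, vol. 46, 2002.
\bibitem{poincare} H. Poincar\'e, ``Sur l'int\'egration des \'equations diff\'erentielles par les s\'eries,'' \emph{C. R. Acad. Sci. Paris}, vol. 94, 1882.
\bibitem{trefethen} L. N. Trefethen, ``Quantifying the ill-conditioning of analytic continuation,'' \emph{BIT Numer. Math.}, vol. 60, 2020.
\bibitem{rogosinski} W. Rogosinski, ``\"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen,'' \emph{Math. Z.}, vol. 35, 1932.
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NIPS}, 2011.
\bibitem{kirillov} A. A. Kirillov, M. L. Kontsevich, and A. I. Molev, ``Algebras of intermediate growth,'' \emph{Selecta Math. Soviet.}, vol. 9, 1990.
\bibitem{bang} T. Bang, ``The theory of metric spaces applied to infinitely differentiable functions,'' \emph{Math. Scand.}, vol. 1, 1953.
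\bibitem{nsv} F. Nazarov, M. Sodin, and A. Volberg, ``Lower bounds for quasianalytic functions, I. How to control smooth functions?'' arXiv:math/0208233.
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\end{thebibliography}

\appendices
\section{}

\subsection*{Proof of Theorem~\ref{thm:resum}}

\emph{Rogosinski's inequality.} Let $b$ be holomorphic on the unit disk and real on $(-1,1)$, with $|b|\le1$. Each function $P=1\pm b$ has nonnegative real part and real Taylor coefficients. Its Herglotz measure is therefore symmetric, which gives a nonnegative measure $\nu$ on $[0,\pi]$ with
\[
\frac{\xi P(\xi)}{1-\xi^2}=\int_0^\pi\frac{d\nu(\theta)}{\xi+\xi^{-1}-2\cos\theta},\qquad 0<|\xi|<1.
\]
The imaginary part of the integrand has the sign of $\im\xi$. Using both choices of $P$, we obtain
\begin{equation}\label{eq:rog}
\Big|\im\frac{\xi\,b(\xi)}{1-\xi^2}\Big|\le\Big|\im\frac{\xi}{1-\xi^2}\Big|.
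\end{equation}
Taking $b=0$ shows that $\im\frac{\xi}{1-\xi^2}$ has the sign of $\im\xi$.

\emph{Picard iteration.} Let $\Omega=\{(s,z):0\le s\le T,\ |z|\varphi(s)<1\}$. Call $y:\Omega\to\mathbb C^n$ \emph{admissible} if it is continuous, holomorphic in $z$, real for real $z$, and satisfies
\[
\|\im y(s,z)\|\le|\im\zeta(s,z)|.
\]
Since $|\im\zeta|<1$, such a map takes values in the tube. The constant map $x_0$ is admissible. We claim that if $y$ is admissible, then so is
\[
y^+(t,z)=x_0+\int_0^t\lambda(s,z)F_{u(s)}(y(s,z))\,ds .
\]
Only the inequality needs proof. Fix $s>0$ and set $\xi=z\varphi(s)$, which ranges over the whole unit disk. Each coordinate of $F_{u(s)}(y(s,\xi/\varphi(s)))$ is a function $b$ as above. Moreover,
\[
\lambda(s,z)=\frac{1-\varphi(s)^2}{\varphi(s)}\cdot\frac{\xi}{1-\xi^2}.
\]
Thus~\eqref{eq:rog} gives $\|\im(\lambda F_{u(s)}(y))\|\le|\im\lambda|$, and $\im\lambda(s,z)$ has the sign of $\im z$ for every $s$. Hence
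\[
\|\im y^+(t,z)\|\le\int_0^t|\im\lambda(s,z)|\,ds=|\im\zeta(t,z)|,
\]
which proves the claim.

Consider a set $\{s\le t,\ |z|\le R\}$ with $R\varphi(t)<1$. On it, $\lambda$ is bounded and all iterates lie in one convex tube of radius less than one. By Cauchy's estimate, the fields $F_u$ are uniformly Lipschitz on that tube, so the Picard iterates converge uniformly. Their limit $y$ is admissible and solves
\[
\partial_sy=\lambda(s,z)F_{u(s)}(y),\qquad y(0,z)=x_0 .
\]
Since $\lambda(s,1)=1$, we have $y(t,1)=x(t;u)$.

\emph{Taylor coefficients.} The case $t=0$ is trivial. For $t>0$, write a coordinate of $y(t,\xi/\varphi(t))$ as $Y(\xi)=\sum_ja_j\xi^j$. The $a_j$ are real and $|\im Y|<1$. For $j\ge1$ and $0<r<1$,
\[
|a_j|r^j=\frac1\pi\Big|\int_0^{2\pi}\im Y(re^{\mathrm i\theta})\sin(j\theta)\,d\theta\Big|\le\frac4\pi .
\]
Thus $\|[z^j]y(t,z)\|\le\frac4\pi\varphi(t)^j$. As $z\to0$, we have $\lambda=O(z)$ uniformly in $s$. The expansion~\eqref{eq:taylor}, applied to the complex equation, gives
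\[
y(t,z)=\sum_{|w|<k}c_wS_w(t,\lambda(\cdot,z)v)+O(|z|^k).
\]
Therefore $\sum_{j<k}[z^j]y(t,z)=\sum_{|w|<k}c_wW_w^k(t,u)$. Summing the remaining coefficients at $z=1$ proves~\eqref{eq:resum}.

Finally, $|\lambda(s,z)|\le1$ for $|z|=1$. Cauchy's estimate gives $|[z^j]S_w(t,\lambda v)|\le S_w(t,|v|)$, with componentwise absolute values. The sum of $S_w(t,|v|)$ over all words is at most $e^{2qt}$, which proves the last assertion. \done

\subsection*{Proof of Lemma~\ref{lem:dim}}

For $|w|=j\ge1$, the product rule shows that $(c_w)_\iota$ is a universal polynomial in the variables $\partial^\beta(X_a)_i(x_0)$. Each of its monomials has $j$ factors and total derivative order $j-1$. Give each variable the weight $|\beta|+1$. Then all monomials that occur for $|w|\le p$ have weight less than $2p$.

At most $qnh^n$ variables have weight at most $h$, and each has an exponent less than $2p$. A monomial has at most $2p/h$ other factors, each chosen from at most $qn(2p)^n$ variables. The number of monomials is therefore at most
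\[
(2p)^{qnh^n}\big(1+qn(2p)^n\big)^{2p/h}.
\]
With $h=\lceil p^{1/(n+1)}\rceil$, the logarithm of this bound is $O(p^{n/(n+1)}\ln p)$.

For each coordinate $\iota$ and each monomial, collect its coefficients in the polynomials $(c_w)_\iota$ into a vector of $\mathcal A_p$. Let $\mathcal V_p$ be the span of these vectors and of the empty word. It contains the required vectors for $\tau=1$. Replacing $X_a$ by $\tau X_a$ covers every $\tau$. \done

\subsection*{Proof of Lemma~\ref{lem:pe}}

Put $\theta=L^{-p}$. We first show that, for every prefix of length $i\le\ell$ and every $c$ with $\|c\|_2=1$,
\begin{equation}\label{eq:rich}
\max_{|b|\le p}|\langle c,s_iE_b\rangle|\ge\theta .
\end{equation}
Each letter satisfies $a=\sum_{j=1}^p(-1)^{j+1}(E_a-1)^j/j$ in $\mathcal A_p$. Substitute this identity into a word of length $l\le p$. Only the $\binom pl\le2^p$ products with $j_1+\dots+j_l\le p$ survive. Each expands into at most $2^p$ terms $E_b$ with $|b|\le p$ and coefficients at most one in absolute value. Every word is thus a combination of these $E_b$ whose coefficients have $1$-norm at most $4^p$.

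Next, $\|s_i^{\pm1}\|_1\le\sum_{j\le p}i^j/j!\le(1+\ell)^p$. Writing $w=s_i(s_i^{-1}w)$ expresses every word $w$ as a combination of the $s_iE_b$ whose coefficients have $1$-norm at most $(4(1+\ell))^p$. Since $\dim\mathcal A_p\le q^{2p}$, some word satisfies $|\langle c,w\rangle|\ge q^{-p}$. As $4q(1+\ell)\le L$, this proves~\eqref{eq:rich}.

Let $\bar s_j$ be the orthogonal projection of $s_j$ onto $\mathcal V_p$, and define on $\mathcal V_p$ the operators
\[
A_i=\tfrac12\theta^2I+\sum\nolimits_{j\le i}\bar s_j\bar s_j^{\mathrm T}.
\]
We build the word in $\ell/p$ blocks. At a block starting after $i$ letters, take a unit eigenvector $c$ for the least eigenvalue of $A_i$. Append a maximizer $b$ in~\eqref{eq:rich}, and pad the block to length $p$ with the letter $0$.

Suppose that $A_\ell$ has an eigenvalue less than $\theta^2$. Then $c^{\mathrm T}A_ic<\theta^2$ at every block. In particular, $|\langle c,s_i\rangle|<\theta$, so $b$ is nonempty. By the Cauchy--Schwarz inequality, the new vector $\bar s=\bar s_{i+|b|}$ satisfies
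\[
\bar s^{\mathrm T}A_i^{-1}\bar s\ge\langle c,\bar s\rangle^2/(c^{\mathrm T}A_ic)>1 .
\]
The determinant therefore at least doubles in every block. All eigenvalues of all $A_i$ lie between $\theta^2/2$ and $\theta^2/2+(1+\ell)^{2p+1}$. Hence
\begin{align*}
\ell/p&\le d\log_2\big(1+2L^{2p}(1+\ell)^{2p+1}\big)\\
&\le5pd\log_2L\le5pd\sqrt L .
\end{align*}
Since $L=8q\ell$, this gives $\ell\le200\,q\,p^4d^2$, a contradiction. Thus $A_\ell\succeq\theta^2I$, which is the assertion. \done

\subsection*{Proof of Lemma~\ref{lem:est}}

We first show that, at every reachable $x$ and for $j\ge1$ and $u^1,\dots,u^j\in\mathcal U$,
\begin{equation}\label{eq:lie}
\|(F_{u^1}\cdots F_{u^j}\id)(x)\|\le2^jM_j .
\end{equation}
Let $b_k=M_k/k!$. Monotonicity of $(\rho_k)$ gives $b_kb_l\le b_{k+l}$. Let $Y_j$ denote any $j$-fold derivative of $\id$ as in~\eqref{eq:lie}. Since $Y_{j+1}=DY_j\,F_u$, the product rule yields
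\[
\|D^kY_{j+1}\|\le\sum_{l\le k}\binom kl\|D^{l+1}Y_j\|\,(k-l)!\,b_{k-l}.
\]
By induction, $\|D^kY_j\|\le a_{j,k}b_{j+k}$, where $a_{1,k}=k!$ and $a_{j+1,k}=\sum_l\binom kl a_{j,l+1}(k-l)!$. These numbers are the $k$th derivatives at zero of
\[
\Big(\frac1{1-s}\frac d{ds}\Big)^js=(2j-3)!!\,(1-s)^{1-2j}.
\]
Thus $a_{j,0}\le2^jj!$, which proves~\eqref{eq:lie}.

Fix a coordinate $\iota$, and let $c=\sum_w\tau^{|w|}(c_w)_\iota w\in\mathcal V_p$. By~\eqref{eq:taylor}, \eqref{eq:sig}, and~\eqref{eq:lie},
\[
|(\tilde x_i)_\iota-\langle c,s_i\rangle|\le\eta+(2\rho_{p+1}\varepsilon)^{p+1}\le2(2\rho_{p+1}\varepsilon)^{p+1}.
\]
By Lemma~\ref{lem:pe}, the least-squares error has $2$-norm at most
\[
2\sqrt{2(1+\ell)}\,L^p(2\rho_{p+1}\varepsilon)^{p+1}\le(2\rho_{p+1}L\varepsilon)^{p+1}.
\]
Multiplying by $\tau^{-|w|}\le L^p\varepsilon^{-|w|}$ completes the proof. \done

\subsection*{Proof of Theorem~\ref{thm:reach}}

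Put $\kappa=\sqrt\Lambda/\alpha$, so that $\varepsilon=e^{-\alpha^2\kappa}$ and $\eta=\varepsilon^\kappa$. We take $\eta$ sufficiently small throughout.

\emph{Upper bound.} Choose
\[
p=\lfloor\kappa\rfloor-1,\quad g=\Big\lceil\frac{\gamma+\ln(2eL^2)}{\alpha^2}\Big\rceil,\quad k=p+1-g .
\]
By Lemma~\ref{lem:dim}, $\ln L$ and $g$ are $O(\kappa^{n/(n+1)}\ln\kappa)$. This bounds the number of readings and ensures that $k\ge1$. Lemma~\ref{lem:est}, with $\rho_{p+1}=e$, gives for $|w|<k$
\[
\|\hat c_w-c_w\|\le(2eL^2)^\kappa e^{-\alpha^2\kappa g}\le e^{-\gamma\kappa}.
\]
By Theorem~\ref{thm:resum}, the predictor satisfies~\eqref{eq:pred} with
\begin{align*}
\delta&=\frac4\pi\frac{e^{-\gamma k}}{1-e^{-\gamma}}+ke^{2qT}e^{-\gamma\kappa}\\
&\le\exp\big(-\gamma\kappa+O(\kappa^{n/(n+1)}\ln\kappa)\big).
\end{align*}

\emph{Lower bound.} Now let $k\ge3$ be the odd integer in $[\kappa,\kappa+2)$. For $\sigma=\pm1$, consider
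\begin{equation}\label{eq:pair}
\dot x_1=u_1,\quad \dot x_2=\tfrac12\varphi(x_1)^2+\tfrac\sigma2\varphi(x_1)^k,\quad x(0)=0 .
\end{equation}
Any further states are constant, and any further inputs have no effect. Both systems satisfy Assumption~\ref{as:tube}, because $|\varphi|<1$ on the strip.

On $[0,\varepsilon]$, every input gives $|\varphi(x_1)|^k\le\varepsilon^k\le\eta$. It is therefore admissible to report, for both signs, the state and drift of the system with $\sigma=0$. With these errors and a fixed seed, induction over the readings shows that both systems produce the same readings and inputs on $[0,\varepsilon]$.

Let $I=[(1-1/k)T,T]$. Concavity of $\varphi$ on $[0,\infty)$ gives
\begin{equation}\label{eq:end}
\varphi(t)^k\ge(1-1/k)^k\varphi(T)^k\ge\tfrac14e^{-\gamma k},\qquad t\in I .
\end{equation}
Under $u\equiv e_1$, the two values of $x_2(T)$ differ by $\int_0^T\varphi(t)^kdt\ge Te^{-\gamma k}/(4k)$. The prediction is the same for both, so $\mathsf E(\varepsilon,\eta)\ge Te^{-\gamma k}/(8k)$. \done

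\subsection*{Proof of Lemma~\ref{lem:ctrl}}

By~\eqref{eq:pred}, the true and predicted costs of every input differ by at most $\delta$. The selected input is thus within $3\delta$ of the best input that begins with the probe.

Given any $u\in\mathbb U$, let $u'$ equal the probe on $[0,\varepsilon)$ and $u$ afterward. Then $\int\|u-u'\|\,dt\le2\varepsilon$. The inputs $u^\theta=u+\theta(u'-u)$ belong to $\mathbb U$ for $\theta\in[0,1]$. The derivative $\xi=\partial_\theta x(\cdot;u^\theta)$ solves
\[
\dot\xi=DF_{u^\theta}(x)\,\xi+F_{u'}(x)-F_u(x),\qquad\xi(0)=0,
\]
along reachable states. Gr\"onwall's inequality gives $\|\xi\|\le2\varepsilon e^T$. Replacing $u$ by $u'$ therefore changes the cost by at most $2\varepsilon(1+e^T)$. \done

\subsection*{Proof of Theorem~\ref{thm:main}}

Take $\alpha=\sqrt\gamma$, so that $\kappa=\sqrt{\Lambda/\gamma}$ and $\varepsilon=e^{-\gamma\kappa}=e^{-\sqrt{\gamma\Lambda}}$. The upper bound follows from Theorem~\ref{thm:reach} and Lemma~\ref{lem:ctrl}.

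For the lower bound, use the systems~\eqref{eq:pair}, the same measurement errors, and $J=-x_2(T)$. Assume that $\varepsilon\le T/3$. Since $|x_1(t)|\le t$, the input $u_1\equiv\sigma$ maximizes $\dot x_2(t)$ at every time. The suboptimality of any run is the integral of the nonnegative loss
\[
\tfrac12\varphi(t)^2+\tfrac12\varphi(t)^k-\dot x_2(t).
\]
The law of $x_1(\varepsilon)$ is the same for both signs. For one sign $\sigma$, the event $\sigma x_1(\varepsilon)\le0$ therefore has probability at least $1/2$. On this event, fix $t\in I$.

If $\sigma x_1(t)\le0$, then $\dot x_2(t)\le\frac12\varphi(t)^2$, because $k$ is odd. By~\eqref{eq:end}, the loss is at least $e^{-\gamma k}/8$.

Otherwise, $0<\sigma x_1(t)\le t-\varepsilon$. The loss is then at least
\[
\tfrac12\big(\varphi(t)^2-\varphi(t-\varepsilon)^2\big)\ge c_T\,\varepsilon,\qquad c_T=\min_{[T/3,T]}\varphi\varphi'>0 .
\]
Integrating over $I$ gives
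\[
\mathsf R(\eta)\ge\frac T{2k}\min\{e^{-\gamma k}/8,\ c_T\varepsilon\}.
\]
The lower bound follows from $k<\kappa+2$. \done

\subsection*{Proof of Theorem~\ref{thm:general}(a)}

\emph{Choice of the order.} Let $K=\lfloor\sqrt\Lambda\rfloor$, $\beta=250\ln q$, and $\rho_0=1$. Let $k\ge0$ be the largest integer with $k\le K/\beta$ and $\rho_{2k}\le K$. We claim that
\[
\sum\nolimits_{k<j\le K}1/\mu_j\le1+\ln\beta\le7+\ln\ln q .
\]
If $k+1>K/\beta$, this follows from $\mu_j\ge j$. Otherwise $\rho_{2k+2}>K$. The terms with $j\le2k+1$ then sum to at most one, and so do the remaining terms, which proves the claim. The hypothesis now implies
\begin{equation}\label{eq:budget}
k>N\ge1,\qquad\sum\nolimits_{N<j\le k}1/\mu_j\ge6T\ge2eT .
\end{equation}

\emph{Estimation.} Run the probe with $\varepsilon=e^{-K}$ and $p=2k-1$. Then $\eta\le e^{-K^2}\le\varepsilon^{p+1}$. Since $d\le q^{2k}$, $p\le q^k$, and $k\ge2$, we have $L=2^{11}q^2p^4d^2\le q^{15k}$. Consequently,
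\[
8q\rho_{2k}^2L^4\le K^2q^{62k}\le K^2e^{K/4}\le e^K .
\]
For $|w|<k$, Lemma~\ref{lem:est} gives
\begin{equation}\label{eq:init}
\|\hat c_w-c_w\|\le(4\rho_{2k}^2L^4e^{-K})^k\le(2q)^{-k}.
\end{equation}

\emph{Prediction.} Fix $u\in\mathbb U$ and put $\bar M_i=2^iM_i$. Let $C_i(t):\mathcal U^i\to\R^n$ be the map
\[
(u^1,\dots,u^i)\mapsto(F_{u^1}\cdots F_{u^i}\id)(x(t;u)),
\]
measured in the supremum norm. In particular, $C_0(t)=x(t;u)$. At time zero, this map is $\sum_{|w|=i}c_w\prod_lv_{w_l}(u^l)$. Replacing $c_w$ by $\hat c_w$ defines $\hat C_i(0)$, with error at most $(2q)^{i-k}$ by~\eqref{eq:init}. Thus the condition
\begin{equation}\label{eq:inv}
\|\hat C_i(t)-C_i(t)\|\le e^{i-j}\bar M_i\quad\text{for all }i<j
\end{equation}
holds at $t=0$ with $j=k$.

Suppose that~\eqref{eq:inv} holds at time $t$, and let $0\le h\le1/(2e\mu_j)$ with $t+h\le T$. Apply~\eqref{eq:taylor} to $Y=F_{u^1}\cdots F_{u^i}\id$ with remainder of order $j-i$. Define $\hat C_i(t+h)$ by dropping the remainder and replacing each $C_{i+l}(t)$ by $\hat C_{i+l}(t)$. By~\eqref{eq:lie} and~\eqref{eq:inv}, the error is at most
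\[
\sum_{l=0}^{j-i}e^{i+l-j}\bar M_{i+l}\frac{h^l}{l!}\le e^{i-j}\bar M_i\,e^{2e\mu_jh}\le e^{i-j+1}\bar M_i .
\]
Here the term $l=j-i$ bounds the remainder, and we used $\bar M_{i+l}\le\bar M_i(2\mu_j)^l$. Hence~\eqref{eq:inv} holds with $j-1$ throughout this step.

By~\eqref{eq:budget}, the steps $j=k,\dots,N+1$ cover $[0,T]$. The continuous predictor $\hat x=\hat C_0$ therefore satisfies~\eqref{eq:pred} with $\delta=e^{-N}$. Moreover,~\eqref{eq:budget} gives $T,N\le k\le K/\beta$, so $2e^{-K}(1+e^T)\le e^{-N}$. Lemma~\ref{lem:ctrl} completes the proof. \done

\subsection*{Proof of Theorem~\ref{thm:general}(b)}

\emph{A longer sum.} Let $K=\lfloor\sqrt\Lambda\rfloor\ge1$, $N'=N+1$, $s=\max\{1,\lfloor K/N'\rfloor\}$, and $P=sK$. Then $P\ge K^2/(2N')$. We claim that
\begin{equation}\label{eq:long}
\sum\nolimits_{N<i\le P}1/\mu_i\le T/32 .
\end{equation}
For $s=1$, this follows from the hypothesis. Otherwise $sN'\le K$. Grouping indices into blocks of length $s$ and using $\mu_{sj}\ge s\mu_j$ gives
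\[
\sum_{sN'<i\le sK}\frac1{\mu_i}\le\sum_{j=N'}^{K-1}\frac1{\mu_j}\le\frac T{64}.
\]
Adding the sum over $N<i\le K$ proves~\eqref{eq:long}.

\emph{A flat function.} Put $B=32N'/T$ and $\nu_i=\max\{\mu_i,B\}$. Define nondecreasing rates $\omega_1,\dots,\omega_P$ by
\[
1/\omega_i=2/\nu_i+T/(8P).
\]
Let $H$ be the distribution function of a sum of independent exponential random variables with these rates. By~\eqref{eq:long}, the mean of the sum is at most $2N/B+T/16+T/8\le T/4$. Markov's inequality gives $H\ge1/2$ on $[T/2,T]$.

The joint density of the variables is at most $(8P/T)^P$. For $\varepsilon=e^{-8N'}/(8e)$, it follows that
\begin{equation}\label{eq:flat}
H(\varepsilon)\le\frac{(8P\varepsilon/T)^P}{P!}\le e^{-8N'P}\le e^{-4K^2}\le\eta .
\end{equation}

Let $Q$ be the generator of the Markov chain on $\{0,\dots,P\}$ that jumps from $i-1$ to $i$ at rate $\omega_i$ and is absorbed at $P$. Then $H(t)=(e^{tQ})_{0,P}$ for $t\ge0$, and we use this formula to extend $H$ smoothly to $\R$. Consider a row vector supported on states less than $i$. Multiplying it by $Q$ gives a vector supported on states at most $i$ and multiplies its $1$-norm by at most $2\omega_{\min\{i,P\}}\le\nu_i$. The entries of $e^{tQ}$ lie in $[0,1]$ for $t\ge0$. Hence, for $t\ge0$ and $j\ge1$,
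\[
|H^{(j)}(t)|\le\nu_1\cdots\nu_j\le M_j\prod_{1\le i\le B}\frac Bi\le e^BM_j .
\]

\emph{Two systems.} Let $\psi=\frac12e^{-B}H$ and $b=\frac1{2T}\int_0^T\psi\,dt$, so that $e^{-B}/16\le b\le1/4$. For $\sigma=\pm1$, consider
\[
\dot x_1=1,\quad\dot x_2=bu_1+\tfrac{1+\sigma}2\psi(x_1),\quad x(0)=(0,-bT),
\]
with further states and inputs treated as in~\eqref{eq:pair}. Both systems satisfy Assumption~\ref{as:dc}. For the cost $J=|x_2(T)|$, we have
\[
J=b\int_0^T(1+\sigma u_1(t))\,dt,\qquad J^\star=0 .
\]
By~\eqref{eq:flat}, it is admissible to report the state and drift of the system $\sigma=-1$ on $[0,\varepsilon]$ in both cases. For each seed, the two inputs then agree on $[0,\varepsilon]$, so the two costs sum to at least $2b\varepsilon$. Since $B\le32N'$,
\[
\mathsf R(\eta)\ge b\varepsilon\ge\frac{e^{-40N'}}{128e}\ge e^{-46(N+1)}.
\]
This proves (b). \done

\end{document}
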